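# On the Optimal Convergence Rate of Online Quantum State Reconstruction from a Parity Record

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast any online algorithm can reconstruct the state of $n$ non-interacting qubits from $T$ samples of their mean parity in Gaussian noise. Cong and Qin state the rates $O(1/\sqrt T)$ and $O(1/T)+Err_T$ for the normalized distance of two particular algorithms. We show that the best possible rate, measured by the two-point minimax risk, depends on whether $n$ is even or odd. Suppose that the qubits undergo known nonresonant rotations without back-action. For even $n$, the record determines exactly the pure time-reversal invariant states, and the optimal rate at each of them is $1/\sqrt T$. For odd $n$, the GHZ state has optimal rate $1/T$. For large odd $n$, however, there is a curve of mixed states, each determined by its record, on which no algorithm converges uniformly faster than $T^{-\kappa}$ with $\kappa=2^{-2^{\Omega(n)}}$. This is sharp up to the constant in the top exponent. The lower bounds for even $n$ and for the curve extend to local unital back-action, with a factor for the information that it erases.

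## I. Introduction

Online quantum state reconstruction estimates the current state of an evolving system while its measurement record is being collected. Silberfarb et al. introduced reconstruction from continuous weak measurement [2]. Merkel et al. showed that one observable under a fixed unitary is informationally incomplete beyond dimension two, and found numerically that positivity often compensates [3]. Kech [4] and Peruzzo et al. [5] studied when dynamics makes a measurement complete.

For incomplete measurements, one must ask which states are determined and how stably. Wyderka et al. studied the collection of all Pauli correlations of even weight, or of odd weight [6]. They observed that a pure state of an even number of qubits is determined by the former exactly when it is time-reversal invariant. Sturm proved Hölder error bounds for semidefinite systems and gave specially designed constraints with exponent $2^{1-d}$ in dimension $d$ [7]. Yu et al. proved that determination by local marginals is always stable with some rational exponent [8]. These results do not give the exponents that occur for the record of one observable.

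Cong and Qin compared two online algorithms, OPG-ADMM and KF-QSE, and tested them on four qubits [1]. They state that the normalized distance is $O(1/\sqrt T)$ for the first and $O(1/T)+Err_T$ for the second, where $Err_T$ need not vanish. This raises two questions. Can another algorithm achieve $1/T$ without the error term? Is $1/\sqrt T$ always achievable when the record determines the state?

This paper answers both questions for non-interacting qubits observed through their parity. Under nonresonant rotations the results are as follows.

- For even $n$, the rate $1/T$ is impossible at every state, and $1/\sqrt T$ is optimal at every determined state. The proof strengthens the observation of [6]: the $3^n$ correlations of weight $n$ suffice, in place of about $4^n/2$ correlations of even weight.
- For odd $n$, the rate $1/T$ does occur, but the worst exponent is doubly exponentially small in $n$. The proof shows that the parity record of $O(m)$ qubits simulates any set of observables on pure states of $m$ qubits.

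To our knowledge both results are new. The statistical arguments (Lemmas 1 and 2) and Sturm's bound (Lemma 4) are known tools.

## II. Preparation work

### A. Online quantum state reconstruction problem

Let $d=2^n$ and let $\|\cdot\|$ be the Frobenius norm. An unknown initial state $\rho$ evolves under a known channel $\Phi$, and an observable $M$ is sampled:
$$\rho_k=\Phi^{k-1}(\rho),\qquad y_k=\operatorname{tr}(M\rho_k)+e_k=\operatorname{tr}(M_k\rho)+e_k. \tag{1}$$
Here $M_k=(\Phi^\dagger)^{k-1}(M)$, and the $e_k$ are independent $\mathcal N(0,\nu^2)$ variables with $\nu>0$. As in [1], the loss is the normalized distance
$$D(\rho_T,\hat\rho)=\|\rho_T-\hat\rho\|^2/\|\rho_T\|^2.$$
We take the reference state to be the true state, as in the experiments of [1].

A constant estimator can be exact at one state, so a lower bound must involve at least two. Following [9], define
$$R_T(\rho,\sigma)=\inf_{\hat\rho}\max_{\tau\in\{\rho,\sigma\}}\mathbb E_\tau D(\tau_T,\hat\rho),\qquad R_T(\rho)=\sup_\sigma R_T(\rho,\sigma). \tag{2}$$
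The infimum runs over all estimators based on $y_1,\dots,y_T$, including those that know the pair. It covers OPG-ADMM and KF-QSE with any parameters and window length. The *optimal rate* at $\rho$ is the order of $R_T(\rho)$.

### B. The parity record

The observable is left unspecified in [1]. We take the parity $M=Z^{\otimes n}$, where $X,Y,Z$ are the Pauli matrices. Let $\mathcal P_n$ be the real span of $\{X,Y,Z\}^{\otimes n}$. For Hermitian $E$, let $|E|_{\mathcal P}$ be the norm of its orthogonal projection onto $\mathcal P_n$, and put
$$\Delta_T(E)^2=\sum_{k=1}^T(\operatorname{tr}M_kE)^2 .$$

The dynamics is *local unital* if $\Phi$ is a tensor product of unital qubit channels. This allows rotations and the dephasing caused by weak measurement. Each $M_k$ is then a tensor product of traceless Hermitian contractions, so
$$M_k\in\mathcal P_n,\qquad \|M_k\|_{\rm op}\le1,\qquad \Delta_T(E)\le\sqrt{dT}\,|E|_{\mathcal P}. \tag{3}$$
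Let $s_T$ be the smallest singular value of $\Phi^{T-1}$. It equals $1$ for rotations. If each qubit also suffers a phase flip with probability $\xi\le1/2$ per sample, then $s_T\ge(1-2\xi)^{n(T-1)}$.

The dynamics is *nonresonant* if two conditions hold:

1. Qubit $j$ is rotated by an angle $\theta_j$ about an axis neither parallel nor perpendicular to the $z$ axis, without dephasing.
2. The $3^n$ numbers $e^{is\cdot\theta}$, $s\in\{0,\pm1\}^n$, are distinct.

Almost all rotations qualify. In this case $Z$ has a nonzero component along each of the three eigenvectors of each rotation. Hence $M_k=\sum_s e^{i(k-1)s\cdot\theta}B_s$, where the $B_s$ form a basis of the complex span of $\mathcal P_n$. The quadratic forms $\Delta_T(E)^2/T$ converge to $\sum_s|\operatorname{tr}B_sE|^2$. Thus there are $c_0>0$ and $T_0$ such that
$$\Delta_T(E)\ge c_0\sqrt T\,|E|_{\mathcal P}\qquad(T\ge T_0). \tag{4}$$

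For a real space $\mathcal S$ of Hermitian matrices, a state is *$\mathcal S$-determined* if no other state has the same expectations on $\mathcal S$. *Determined* means $\mathcal P_n$-determined. Under nonresonant dynamics, this says that no other state has the same mean record.

### C. The least-squares algorithm

Our upper bounds use the estimator
$$\hat\sigma\in\arg\min_{\sigma\succeq0,\ \operatorname{tr}\sigma=1}\sum_{k=1}^T(y_k-\operatorname{tr}M_k\sigma)^2,\qquad \hat\rho^{\rm LS}=\Phi^{T-1}(\hat\sigma). \tag{5}$$
The coefficients of the objective can be updated online, and their number does not grow with $T$.

## III. Main results

### A. Convergence rate for an even number of qubits

**Theorem 1:** Let $n$ be even and the dynamics local unital. For every state $\rho$ and every $T\ge1$,
$$R_T(\rho)\ge\frac{s_T^2}{60}\min\Big\{1,\frac{\nu}{\sqrt T}\Big\}. \tag{6}$$

Let $F$ be time reversal, the $n$-fold tensor power of the antiunitary map $(a,b)\mapsto(-\bar b,\bar a)$.

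**Theorem 2:** Let $n$ be even and the dynamics nonresonant. A state is determined if and only if it has the form $\rho=|\psi\rangle\langle\psi|$ with $F\psi=\psi$. For these states and $T\ge T_0$,
$$R_T(\rho)\le\frac{C\nu}{\sqrt T},\qquad \mathbb E_\rho D(\rho_T,\hat\rho^{\rm LS})\le\frac{C\nu}{\sqrt T}, \tag{7}$$
where $C$ depends only on $\Phi$. For every other state, $\inf_TR_T(\rho)>0$.

### B. Convergence rate for an odd number of qubits

**Theorem 3:** Let $n$ be odd and the dynamics nonresonant.

(a) At the GHZ state $(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$, the optimal rate is $1/T$, and (5) attains it. No state has a faster optimal rate.

(b) At every determined state, $R_T(\rho)$ and the risk of (5) are $O(T^{-\kappa})$ with $\kappa=2^{1-2^n}$. The constant may depend on the state.

**Theorem 4:** Let $m\ge2$, let $n\ge88m+35$ be odd, and put $\kappa=2^{2-2^m}$. There is a continuous curve of determined $n$-qubit states $\rho(t)$, $0\le t\le1$, such that for every local unital dynamics and every $T\ge1$,
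$$\sup_{t}R_T\big(\rho(0),\rho(t)\big)\ge c\,s_T^2\,T^{-\kappa}. \tag{8}$$
The constant $c>0$ depends only on $n$ and $\nu$.

For nonresonant dynamics, let $\kappa_n$ be the supremum of the $\kappa$ such that $R_T(\rho)=O(T^{-\kappa})$ at every determined state. The four theorems give
$$\kappa_n=\tfrac12\quad(n\text{ even}),\qquad 2^{1-2^n}\le\kappa_n\le2^{2-2^{\lfloor(n-35)/88\rfloor}}\quad(n\ge211\text{ odd}). \tag{9}$$

## IV. Proof of the theorems

### A. Proof of Theorem 1

We first recall Le Cam's two-point bound [10]. We then use time reversal to move any state by a first-order amount while changing its record only at second order.

**Lemma 1:** Let $Q$ be the standard Gaussian tail function. Then
$$R_T(\rho,\sigma)\ge\frac{\|\rho_T-\sigma_T\|^2}{2\max\{\|\rho_T\|^2,\|\sigma_T\|^2\}}\;Q\Big(\frac{\Delta_T(\sigma-\rho)}{2\nu}\Big).$$

**Proof:** Every $\hat\rho$ satisfies
$$\|\rho_T-\hat\rho\|^2+\|\sigma_T-\hat\rho\|^2\ge\tfrac12\|\rho_T-\sigma_T\|^2.$$
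Integrate against the minimum of the two densities of the record, whose total mass is $2Q(\Delta_T/2\nu)$. The larger of the two risks is at least half their sum. ∎

Now let $n$ be even. Then $F^2=I$, so there is an orthonormal basis fixed by $F$. Time reversal negates each single-qubit Pauli matrix and therefore commutes with $\mathcal P_n$. In this basis, *every element of $\mathcal P_n$ is real symmetric*. We use this basis here and in Section IV-B.

Write $\rho=S+iS'$, where $S$ is a real state and $S'$ is real antisymmetric. Choose a real orthogonal $J$ with $J^{\mathsf T}=-J$. Put
$$u=\tfrac12\min\{1,\nu/\sqrt T\},\qquad K_\pm=\sqrt{1-u}\,I\pm i\sqrt u\,J.$$
The $K_\pm$ are Hermitian, and
$$\sigma_\pm=K_\pm SK_\pm=(1-u)S+uJSJ^{\mathsf T}\pm i\sqrt{u(1-u)}\,(JS+SJ)$$
are states. Their imaginary parts do not affect the record. By (3), $|\operatorname{tr}M_k(\sigma_\pm-\rho)|\le2u$, so $\Delta_T(\sigma_\pm-\rho)\le\nu$.

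Next,
$$\|JS+SJ\|^2=2\|S\|^2+2\operatorname{tr}(SJ^{\mathsf T}SJ)\ge2\|S\|^2.$$
Comparing imaginary parts shows that one of the two states, say $\sigma$, satisfies
$$\|\sigma-\rho\|^2\ge\|S'\|^2+2u(1-u)\|S\|^2\ge u\|\rho\|^2 .$$
Also $\|\sigma\|\le\|K_\pm\|_{\rm op}^2\|S\|\le2\|\rho\|$. Unital channels do not increase the Frobenius norm, so Lemma 1 gives $R_T(\rho)\ge s_T^2uQ(1/2)/8$. Since $Q(1/2)>0.3$, this proves (6). ∎

Thus, for even $n$ and as long as $s_T$ stays bounded below, no algorithm can guarantee $O(1/T)+Err_T$ uniformly with $Err_T=o(1/\sqrt T)$. The alternative $\sigma$ need not be time-reversal invariant, so the theorem does not cover a prior promise of that symmetry.

### B. Proof of Theorem 2

Lemma 2 converts an error bound into a rate, in the manner of [10]. Lemma 3 supplies the error bound by making each invariant pure state the unique top eigenvector of a measured operator.

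**Lemma 2:** Let the dynamics be nonresonant and $0<\kappa\le1$. Suppose that $\|\sigma-\rho\|\le B|\sigma-\rho|_{\mathcal P}^\kappa$ for all states $\sigma$. For $T\ge T_0$, both $R_T(\rho)$ and the risk of (5) at $\rho$ are at most $CB^2(\nu^2/T)^\kappa$, where $C$ depends only on $\Phi$.

**Proof:** Write $\Delta=\Delta_T(\sigma-\rho)$. States have squared norm at least $1/d$. By (4), mistaking either of $\rho,\sigma$ for the other costs at most $dB^2(\Delta^2/(c_0^2T))^\kappa$.

The likelihood ratio test errs with probability at most $e^{-\Delta^2/8\nu^2}$. Multiplying by the cost and maximizing over $\Delta$ bounds $R_T(\rho)$.

The estimator (5) projects the record onto a convex set contained in a subspace of dimension at most $3^n$. Projection is nonexpansive, so $\Delta_T(\hat\sigma-\rho)$ is at most the norm of the noise component in that subspace. Hence $\mathbb E\Delta_T(\hat\sigma-\rho)^2\le3^n\nu^2$, and Jensen's inequality finishes the proof. ∎

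**Lemma 3:** For even $n$ there is $\gamma_n>0$ with the following property. For every unit vector $\psi=F\psi$, some $A_\psi\in\mathcal P_n$ satisfies
$$\|A_\psi\|\le d,\qquad A_\psi\psi=\psi,\qquad I-A_\psi\succeq\gamma_n(I-|\psi\rangle\langle\psi|).$$

**Proof:** Let $z=z_1\otimes\dots\otimes z_n$, with independent uniformly random unit vectors $z_j\in\mathbb C^2$. Then $\mathbb E|z\rangle\langle z|=I/d$. Each $z_j$ is orthogonal to its time reverse. Therefore $|z\rangle\langle Fz|$ is a tensor product of traceless matrices and lies in the complex span of $\mathcal P_n$.

The multilinear polynomial $p(z)=\langle\psi|z\rangle$ is nonzero almost surely. Define $A_\psi$ as the Hermitian part of
$$d\;\mathbb E\left[\frac{\overline{p(z)}}{p(z)}\,|z\rangle\langle Fz|\right].$$
It belongs to $\mathcal P_n$ and has norm at most $d$.

Take any $\phi=F\phi$ and put $q(z)=\langle\phi|z\rangle$. Antiunitarity gives $\langle Fz|\phi\rangle=q(z)$. Hence
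$$\langle\phi|I-A_\psi|\phi\rangle=d\,\mathbb E\Big[|q|^2-\operatorname{Re}\frac{\bar p\,q^2}{p}\Big]=2d\,\mathbb E\Big[|p|^2\Big(\operatorname{Im}\frac qp\Big)^2\Big]. \tag{10}$$
This is nonnegative and vanishes for $\phi=\psi$.

Suppose that (10) vanishes. The function $q/p$ is unchanged by rescaling any $z_j$, so it is real on the open set $\{p\ne0\}\subset(\mathbb C^2)^n$. A real-valued holomorphic function is locally constant. Thus $q$ is a constant multiple of $p$, and $\phi$ is a multiple of $\psi$.

The vectors fixed by $F$ are the real vectors, and $A_\psi$ is real symmetric. So $I-A_\psi$ is positive semidefinite with kernel $\mathbb C\psi$. By dominated convergence, $A_\psi$ is continuous in $\psi$. Compactness of the real unit sphere then gives a uniform gap $\gamma_n$. ∎

For $\rho=|\psi\rangle\langle\psi|$ with $F\psi=\psi$ and any state $\sigma$, Lemma 3 gives
$$\|\sigma-\rho\|^2\le2(1-\langle\psi|\sigma|\psi\rangle)\le\frac2{\gamma_n}\operatorname{tr}A_\psi(\rho-\sigma)\le\frac{2d}{\gamma_n}|\sigma-\rho|_{\mathcal P}. \tag{11}$$
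So $\rho$ is determined, and Lemma 2 with $\kappa=1/2$ proves (7).

Conversely, a state and its complex conjugate have the same expectations on $\mathcal P_n$, so a determined state is real. If its range contained orthonormal real vectors $a,b$, then adding a small multiple of $i(ab^{\mathsf T}-ba^{\mathsf T})$ would give another state with the same expectations. A determined state is therefore real and pure. For an undetermined state, Lemma 1 applies with $\Delta_T=0$ and bounds $R_T(\rho)$ away from zero. ∎

### C. Proof of Theorem 3

For part (a), we show that oddness makes every tangent direction at the GHZ state visible. Part (b) follows from Sturm's bound.

Let $\psi$ be the GHZ vector, $\rho=|\psi\rangle\langle\psi|$, and $\epsilon=|\sigma-\rho|_{\mathcal P}$. The operator $|\mathbf 0\rangle\langle\mathbf 1|+|\mathbf 1\rangle\langle\mathbf 0|$ lies in $\mathcal P_n$ and has top eigenvector $\psi$ with gap at least $1$. Hence $1-\langle\psi|\sigma|\psi\rangle\le\sqrt2\,\epsilon$. Positivity of $\sigma$ then gives
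$$\sigma-\rho=E_\phi+O(\epsilon),\qquad E_\phi=|\psi\rangle\langle\phi|+|\phi\rangle\langle\psi|,\qquad\phi\perp\psi .$$

We claim that $|E_\phi|_{\mathcal P}=0$ implies $\phi=0$. For a binary word $x$, write $|x|$ for its weight and $\bar x$ for its complement. For $x\ne\mathbf 0$, test $E_\phi$ against the tensor product having $|0\rangle\langle1|$ where $x_j=1$ and $Z$ elsewhere. This gives
$$\phi_x+(-1)^{n-|x|}\,\overline{\phi_{\bar x}}=0 .$$
For $x\notin\{\mathbf 0,\mathbf 1\}$, the equations for $x$ and $\bar x$ give $\phi_x=(-1)^n\phi_x$, so $\phi_x=0$. The equation for $\mathbf 1$, together with $\phi\perp\psi$, shows that $\phi_{\mathbf 0}=-\phi_{\mathbf 1}$ is real. Testing against $Z^{\otimes n}$ shows that it is zero.

By finite dimensionality, $\|E_\phi\|\le C|E_\phi|_{\mathcal P}=O(\epsilon)$. So Lemma 2 applies with $\kappa=1$. At any state $\rho$, Lemma 1 with $\sigma=\rho+T^{-1/2}(\tau-\rho)$, for a fixed state $\tau\ne\rho$, gives $R_T(\rho)\ge c/T$. This proves (a).

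**Lemma 4 (Sturm [7], Hermitian form):** Let an affine space $\mathcal L$ of Hermitian $d\times d$ matrices contain exactly one positive semidefinite matrix $\rho$, with $\rho\ne0$. Then
$$\|\sigma-\rho\|\le C\operatorname{dist}(\sigma,\mathcal L)^{2^{1-d}}$$
for all $\sigma\succeq0$ with $\operatorname{tr}\sigma\le1$.

**Proof:** If $\rho\succ0$, then $\mathcal L=\{\rho\}$ and the claim is immediate. This covers $d=1$. Otherwise, separating $\mathcal L$ from the positive definite cone gives a nonzero $W\succeq0$ orthogonal to all of $\mathcal L$.

Put $\epsilon=\operatorname{dist}(\sigma,\mathcal L)$. Then $\operatorname{tr}W\sigma=O(\epsilon)$, so $\sigma$ is within $O(\sqrt\epsilon)$ of its compression $\sigma'$ to $\ker W$. The distance to a nonempty intersection of two affine spaces is at most a constant times the sum of the distances to them. So $\sigma'$ is within $O(\sqrt\epsilon)$ of the part of $\mathcal L$ supported on $\ker W$. Now apply induction on $d$. ∎

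Take $\mathcal L=\{E:\operatorname{tr}E=1,\ |E-\rho|_{\mathcal P}=0\}$. A state $\sigma$ is at distance $|\sigma-\rho|_{\mathcal P}$ from $\mathcal L$, so Lemmas 4 and 2 prove (b). ∎

### D. Proof of Theorem 4

Lemma 5 extracts two registers from the parity record. One is measured completely, and the other only in the $X$ and $Z$ bases. Lemma 6 simulates an arbitrary set of observables on these registers. We then simulate a variant of Sturm's example.

Write $\mathcal S\to\mathcal S'$ if $\mathcal S'=V^\dagger\mathcal SV$ for an isometry $V$ whose range is the top eigenspace of some element of $\mathcal S$. Any state with the same $\mathcal S$-expectations as $V\tau V^\dagger$ is supported on that eigenspace. Thus $\tau\mapsto V\tau V^\dagger$ takes $\mathcal S'$-determined states to $\mathcal S$-determined states. It preserves distances, and the $\mathcal S$-expectations of the image are $\mathcal S'$-expectations of $\tau$.

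Let $\mathrm{Herm}(r)$ and $\mathrm{Sym}(r)$ be the Hermitian and real symmetric $r\times r$ matrices. Let $\mathcal B=\operatorname{span}_{\mathbb R}\{I,X,Z\}$. For a binary word $x$, put $X^x=\bigotimes_jX^{x_j}$, and define $Z^x$ in the same way.

**Lemma 5:** If $n\ge3+4(2\ell+2+g)$ is odd, then
$$\begin{aligned}\mathcal P_n&\to\mathrm{Herm}(2)\otimes\mathcal B^{\otimes(2\ell+2+g)}\\&\to\mathrm{Herm}(2)\otimes\mathrm{Sym}(2^{\ell+1})\otimes\mathcal B^{\otimes g}\\&\to\mathrm{Herm}(2^\ell)\otimes\mathcal B^{\otimes g}.\end{aligned}$$

**Proof:** *Step 1.* Split the qubits into one block of three, $2\ell+2+g$ blocks of four, and pairs.

On the block of three, take $A_3=\frac12(ZZZ+XXZ)$. Its eigenspace for the eigenvalue $1$ has dimension two. The strings $YYZ$, $XZY$, $XZX$ commute with both terms and anticommute pairwise. Together with $A_3$, their compressions span $\mathrm{Herm}(2)$.

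On a block of four, take
$$A_4=\tfrac14(XXXX-YYXX-XXYY+ZZZZ).$$
The four signed terms commute, and the last is the product of the middle two. They cannot all equal $-1$, so the spectrum lies in $(-1,1]$. The eigenspace for $1$ is the four-qubit code of [11], with basis
$$(|0000\rangle+|1111\rangle)/\sqrt2,\qquad(|0011\rangle+|1100\rangle)/\sqrt2 .$$
Both vectors are fixed by time reversal, so all compressions of $\mathcal P_4$ are real symmetric. The strings $XXXX$, $XXZZ$, $YXYX$ compress to $I$, $X$, $-Z$. Hence $\mathcal P_4$ compresses to $\mathcal B$.

On a pair, take $A_2=\frac13(XX-YY+ZZ)$. It has the simple eigenvalue $1$ and the triple eigenvalue $-1/3$.

The tensor product of all the block operators lies in $\mathcal P_n$. Only $A_3$ has the eigenvalue $-1$, so the top eigenspace of the product is the product of the top eigenspaces. This gives the first arrow.

*Step 2.* Identify $\{0,1\}^{\ell+1}$ with the field of order $2^{\ell+1}$. Take Lindström's set $\mathcal C=\{(a,a^3)\}\subset\{0,1\}^{2\ell+2}$ [12]. Since $a^3+b^3=(a+b)^3+ab(a+b)$, the sum of two distinct elements of $\mathcal C$ determines the pair.

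The space $\mathcal B^{\otimes(2\ell+2)}$ consists of real symmetric matrices and contains all real diagonal ones. In particular it contains the projector onto $\operatorname{span}\{|x\rangle:x\in\mathcal C\}$. For distinct $x,y\in\mathcal C$, the string $X^{x+y}$ compresses to $|x\rangle\langle y|+|y\rangle\langle x|$. The compression is therefore $\mathrm{Sym}(2^{\ell+1})$.

*Step 3.* Compress $\mathrm{Herm}(2)\otimes\mathrm{Sym}(2^{\ell+1})$ to the top eigenspace of $(XX+ZZ)\otimes I$, on which $YY\otimes I=-1$. A real symmetric $K$ is the compression of $I\otimes(I\otimes K)$. A purely imaginary Hermitian $K$ is the compression of $-Y\otimes(Y\otimes K)$, and $Y\otimes K$ is real symmetric. ∎

**Lemma 6:** Let $N=2^m$, $\ell=8m+2$, $g=6m+2$, and $\mathcal S=\mathrm{Herm}(2^\ell)\otimes\mathcal B^{\otimes g}$. Let $\mathcal T\subset\mathrm{Herm}(N)$ be any subspace containing $I$. There is an injective affine map $\Gamma:\mathrm{Herm}(N)\to\mathrm{Herm}(2^{\ell+g})$, taking pure states to states, such that:

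(i) the $\mathcal S$-expectations of $\Gamma(\tau)$ are affine functions of the $\mathcal T$-expectations of $\tau$;

(ii) if $\tau$ is pure and $\mathcal T$-determined, then $\Gamma(\tau)$ is $\mathcal S$-determined.

**Proof:** *Step 1: construction.* Let $\mathcal E=\mathbb C^N\otimes\mathbb C^N$. Let $\mathcal W$ be the space of operators on $\mathcal E$ whose partial trace $\operatorname{tr}_1$ lies in $\mathcal T+i\mathcal T$.

This space is spanned by rank-one operators. The kernel of $\operatorname{tr}_1$ is spanned by tensor products of rank-one matrices with traceless first factor. Moreover, any $W$ equals $\operatorname{tr}_1[(I\otimes W)|\Omega\rangle\langle\Omega|]$, where $\Omega=\sum_j|jj\rangle$.

Put $w=3m$, so that $g=2w+2$. Induction on $w$ gives $\binom{2w+2}{w}\ge3^w\ge N^4$. We can therefore index a spanning list $|\beta_x\rangle\langle\alpha_x|$ of $\mathcal W$ by the words $x\in\{0,1\}^g$ of weight $w$.

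Fix an orthonormal basis $(f_j)$ of $\mathcal E$. Introduce labels $u$, each with a side, a vector $v_u$ and a Pauli string $P_u$:

| Side | One label for each | $v_u$ | $P_u$ |
|---|---|---|---|
| left | word $x$ of weight $w$ | $\alpha_x$ | $X^x$ |
| left | pair $(x,j)$, with $x$ of weight $>w$ | $f_j$ | $X^x$ |
| right | word $x$ of weight $w$ | $\beta_x$ | $Z^{\bar x}$ |

There are at most $2^gN^2=2^\ell$ labels. Pad to this number with left labels having $v_u=0$ and $P_u=X^{\mathbf 1}$. The left vectors span $\mathcal E$. So do the right vectors, because $I\in\mathcal W$.

Put $H_\tau=I\otimes(I-2\tau)$. Define a Hermitian matrix $G=G(\tau)$ by
$$G_{uu'}=\begin{cases}\langle v_u|v_{u'}\rangle,&u,u'\text{ on the same side},\\ \langle v_u|H_\tau|v_{u'}\rangle,&u\text{ left},\ u'\text{ right}.\end{cases}$$
For pure $\tau$, the matrix $H_\tau$ is unitary. Then $G=L^\dagger L$, where $L$ has columns $v_u$ for left labels and $H_\tau v_u$ for right labels. Set
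$$U=\sum_u|u\rangle\langle u|\otimes P_u,\qquad \Gamma(\tau)=\frac{U(G\otimes I)U}{2^g\operatorname{tr}G}. \tag{12}$$
The matrix $U$ is a Hermitian unitary, and $\operatorname{tr}G$ does not depend on $\tau$. So $\Gamma$ is affine and takes pure states to states. It is injective because the vectors on each side span $\mathcal E$.

*Step 2: measured entries.* For a matrix with blocks $\sigma_{uu'}$, knowing its $\mathcal S$-expectations amounts to knowing $\operatorname{tr}(\sigma_{uu'}\Sigma)$ for all Pauli strings $\Sigma$ without the letter $Y$. For (12), these numbers involve only the entries $G_{uu'}$ for which $P_uP_{u'}$ has no $Y$. Call such pairs *visible*.

Pairs on the same side are visible, and their entries are constant. A product $X^xZ^{\bar y}$ has no $Y$ exactly when the support of $x$ lies in that of $y$. Since $|x|\ge w=|y|$, this means $x=y$. (This use of an antichain is familiar from Boolean rank [13].) The remaining visible entries are thus
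$$\langle\alpha_x|H_\tau|\beta_x\rangle=\operatorname{tr}\big[(I-2\tau)\operatorname{tr}_1|\beta_x\rangle\langle\alpha_x|\big]$$
and their conjugates. This proves (i).

*Step 3: recovering $G$.* Let $\tau$ be pure and $\mathcal T$-determined. Let $\sigma$ be a state with the same $\mathcal S$-expectations as $\Gamma(\tau)$. Put $\tilde\sigma=(2^g\operatorname{tr}G)\,U\sigma U$, and let $G'$ be $2^{-g}$ times its partial trace over the last $g$ qubits. Then $G'\succeq0$, and $G'$ agrees with $G$ on all visible pairs.

Write $G'$ as the Gram matrix of vectors $v'_u$. Agreement within each side gives isometries $J_1,J_2$ defined on $\mathcal E$, with $v'_u=J_1v_u$ on the left and $v'_u=J_2v_u$ on the right. The contraction $H'=J_1^\dagger J_2$ satisfies $\langle\alpha_x|H'-H_\tau|\beta_x\rangle=0$ for all $x$ of weight $w$. Since the $|\beta_x\rangle\langle\alpha_x|$ span $\mathcal W$,
$$\operatorname{tr}[(H'-H_\tau)(I\otimes W)]=0\qquad(W\in\mathcal T).$$
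It follows that
$$\chi=\frac1{2N}\operatorname{tr}_1\Big[I-\frac{H'+H'^\dagger}2\Big]$$
is a state with the same $\mathcal T$-expectations as $\tau$. Hence $\chi=\tau$, which gives
$$\operatorname{Re}\operatorname{tr}(H'H_\tau)=N\operatorname{tr}(I-2\tau)^2=N^2.$$
Both $\|H'\|^2$ and $\|H_\tau\|^2$ are at most $N^2$, so $\|H'-H_\tau\|^2\le0$. Thus $G'=G$.

*Step 4: recovering $\sigma$.* Since $\tilde\sigma\succeq0$ has partial trace $2^gG$, it is supported on $\operatorname{ran}G\otimes\mathbb C^{2^g}$. We may therefore expand
$$\tilde\sigma-G\otimes I=\sum_{a,b\in\{0,1\}^g}L^\dagger K_{ab}L\otimes X^aZ^b$$
with operators $K_{ab}$ on $\mathcal E$.

Fix $a,b$. Split the support of $a$ into two parts of size at most $w+1$. Let $x,x'$ be the indicator words of the complements of these parts in $\{1,\dots,g\}$. Both have weight greater than $w$, and $x+x'=a$ modulo $2$.

For $u=(x,j)$ and $u'=(x',j')$, equality of expectations gives
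$$\operatorname{tr}[(\sigma-\Gamma(\tau))_{uu'}Z^b]=0.$$
Since $X^{x'}Z^bX^x=\pm X^aZ^b$, the left side is a nonzero multiple of $\langle f_j|K_{ab}|f_{j'}\rangle$. So every $K_{ab}$ vanishes, and $\sigma=\Gamma(\tau)$. ∎

We now prove Theorem 4. Put $q=2^{N-2}$, and let $\tau(t)$ be the pure state along
$$(1,\ t,\ t^2,\ t^4,\ \dots,\ t^{q})\in\mathbb C^N,$$
with coordinates numbered from $0$. Let $\mathcal T$ be spanned by $I$, the Hermitian matrices supported on the last row and column, and Sturm's constraints [7]
$$W_j=|j\rangle\langle j|-\tfrac12\big(|0\rangle\langle j+1|+|j+1\rangle\langle0|\big),\qquad1\le j\le N-2 .$$
Each $W_j$ has expectation zero along the curve. So the $\mathcal T$-expectations of $\tau(t)$ and $\tau(0)$ differ by $O(t^q)$, while $\|\tau(t)-\tau(0)\|\ge t/N$.

Every $\tau(t)$ is $\mathcal T$-determined. To see this, let $\sigma$ be a state with the same expectations.

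- For $t>0$ we use the Schur complement argument of [14]. With $e=|N-1\rangle$, positivity gives $\sigma\succeq\sigma ee^\dagger\sigma/(e^\dagger\sigma e)=\tau(t)$. The traces agree, so $\sigma=\tau(t)$.
- For $t=0$, the last column of $\sigma$ vanishes. The relations $\sigma_{jj}=\operatorname{Re}\sigma_{0,j+1}$ and positivity make columns $N-2,\dots,1$ vanish in turn.

Since $3+4(2\ell+2+g)=88m+35$, Lemma 5 applies. Let $V$ be the composite of its three isometries, and put $\rho(t)=V\Gamma(\tau(t))V^\dagger$. By Lemmas 5 and 6, every $\rho(t)$ is determined, and
$$\|\rho(t)-\rho(0)\|\ge c_1t,\qquad|\rho(t)-\rho(0)|_{\mathcal P}\le C_1t^q .$$
Take $t=T^{-1/(2q)}$. By (3), $\Delta_T(\rho(t)-\rho(0))\le C_1\sqrt d$. Lemma 1 now gives (8), because $1/q=2^{2-2^m}$. ∎

This lower bound holds even for an algorithm that is told the curve in advance. A uniform $O(1/\sqrt T)$ guarantee, for OPG-ADMM or any other algorithm, therefore needs a hypothesis beyond unique determination of the state.

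## V. A four-qubit example

The system size used in [1] admits explicit constants, even with identical qubits. Let each of four qubits rotate by $\pi/4$ per sample about the $x$ axis. Start from
$$\psi=(|+\rangle^{\otimes4}+|-\rangle^{\otimes4})/\sqrt2 .$$
This system is resonant, so we compute the upper bound directly.

We have $M_k=(e^{i(k-1)\pi/4}|+\rangle\langle-|+\text{h.c.})^{\otimes4}$, which has period four. If $4$ divides $T$, then
$$\frac1T\sum_{k=1}^T(-1)^{k-1}M_k=(|+\rangle\langle-|)^{\otimes4}+\text{h.c.}$$
This operator has top eigenvector $\psi$ with gap $1$. As in (11), $\|\sigma-\rho\|^2\le2\Delta_T(\sigma-\rho)/\sqrt T$. The mean records lie in a four-dimensional space, so $\mathbb E\Delta_T(\hat\sigma-\rho)\le2\nu$. Together with Theorem 1, for such $T\ge\nu^2$,
$$R_T(\rho)\ge\frac{\nu}{60\sqrt T},\qquad\mathbb E_\rho D(\rho_T,\hat\rho^{\rm LS})\le\frac{4\nu}{\sqrt T}.$$

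In contrast, $|0000\rangle$ and $|1111\rangle$ have the same parity record under every local unital dynamics. Lemma 1 gives $R_T\ge s_T^2/2$ for this pair. An algorithm can track both states only after the dynamics has erased the difference between them.

## VI. Conclusion

For qubits under nonresonant rotations and observed through their parity, both rates discussed in [1] occur as optimal rates. With an even number of qubits, $1/\sqrt T$ is optimal at every determined state, and these states are exactly the pure time-reversal invariant ones. With an odd number, $1/T$ is optimal at the GHZ state, while the worst exponent over determined states is $2^{-2^{\Theta(n)}}$. The slow states constructed here are mixed and need at least 211 qubits. We have not determined the best constant in the top exponent, or the worst rate over pure states for odd $n$.

## References

[1] S. Cong and W. Qin, "A comparative study on the convergence rate of two online quantum state reconstruction algorithms," arXiv:2410.09056, 2024.

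[2] A. Silberfarb, P. S. Jessen, and I. H. Deutsch, "Quantum state reconstruction via continuous measurement," *Phys. Rev. Lett.*, vol. 95, 030402, 2005.

[3] S. T. Merkel, C. A. Riofrío, S. T. Flammia, and I. H. Deutsch, "Random unitary maps for quantum state reconstruction," *Phys. Rev. A*, vol. 81, 032126, 2010.

[4] M. Kech, "Dynamical quantum tomography," arXiv:1605.06786, 2016.

[5] M. Peruzzo, T. Grigoletto, and F. Ticozzi, "Reconstructing quantum states and expectations via dynamical tomography," arXiv:2509.24636, 2025.

[6] N. Wyderka, F. Huber, and O. Gühne, "Constraints on correlations in multiqubit systems," arXiv:1710.00758, 2017.

[7] J. F. Sturm, "Error bounds for linear matrix inequalities," *SIAM J. Optim.*, vol. 10, pp. 1228–1248, 2000.

[8] W. Yu, F. Shi, G. Chiribella, and Q. Zhao, "Quantum state determinability from local marginals is universally robust," arXiv:2604.05508, 2026.

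[9] T. T. Cai and M. G. Low, "A framework for estimation of convex functions," *Statist. Sinica*, vol. 25, 2015.

[10] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, vol. 19, 1991.

[11] D. W. Leung, M. A. Nielsen, I. L. Chuang, and Y. Yamamoto, "Approximate quantum error correction can lead to better codes," *Phys. Rev. A*, vol. 56, 2567, 1997.

[12] B. Lindström, "Determination of two vectors from the sum," *J. Combin. Theory*, vol. 6, 1969.

[13] D. de Caen, D. A. Gregory, and N. J. Pullman, "The Boolean rank of zero-one matrices," in *Proc. 3rd Caribbean Conf. Combinatorics and Computing*, 1981.

[14] C. H. Baldwin, I. H. Deutsch, and A. Kalev, "Strictly-complete measurements for bounded-rank quantum-state tomography," *Phys. Rev. A*, vol. 93, 052105, 2016.
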